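# Exactness of Convexity Certificates for Markov Random Fields with Polynomial Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave-convex inference on a continuous Markov random field needs a certificate that a polynomial energy is convex. Two are in use: a sum-of-squares (SOS) representation of the Hessian, and convexity of each local potential. For every even degree $d\ge4$, we determine the graphical models on which each certificate captures all convex energies. For homogeneous energies, the SOS certificate is exact if and only if the graph is a forest, or $d=4$ and every cycle is a triangle. For general energies it already fails on a quartic chain of three variables. This extends the Ahmadi–Parrilo classification from complete graphs to all region structures. We also show that deciding convexity of a quartic energy is strongly coNP-hard on a chain.

## 1 Introduction

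A graphical model writes an energy as a sum of local potentials. Wang, Schwing and Urtasun [15] minimize polynomial energies by splitting them into a convex and a concave part, an approach developed further in [4]. They make the search for a small concave part tractable in two ways. The Hessian of the convex part must be a sum of squares, and the splitting may be done one region at a time. We ask on which graphical models these two restrictions lose nothing.

For dense polynomials the first restriction is understood: convexity and SOS-convexity agree exactly in the cases of Hilbert's theorem on nonnegative polynomials [6, 2]. This classification is invoked in [15] to assert agreement for pairwise models of any degree. However, it counts all the variables of a polynomial. It covers one homogeneous pairwise potential, but not a sum of them. Agreement is known on every graph when the interactions are quadratic [3], and separable-plus-biquadratic forms are studied in [13].

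For the second restriction, convex quadratics on a chordal graph split into convex clique terms [10, 1]. The question for general convex functions is considered in [12]. Positive semidefinite polynomial matrices need not split [16], but those matrices are not required to be Hessians.

In this paper we answer both questions for all region structures and all even degrees $d\ge4$. Table 1 gives the answers.

| Certificate | Polynomials of degree $\le d$ | Forms of degree $d$ |
|---|---|---|
| SOS Hessian, $d=4$ | every component has $\le2$ vertices | every block has $\le3$ vertices |
| SOS Hessian, $d\ge6$ | the graph has no edges | the graph is a forest |
| Convex potentials | every component lies in a region | every block lies in a region |

Table 1: Necessary and sufficient conditions for every convex energy to have the certificate.

The main step is to construct, on every cycle and in every even degree $d\ge4$, a convex pairwise form that is not SOS-convex. The quartic triangle is the only exception.

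We then turn to complexity. Deciding convexity of quartics is strongly NP-hard [5], by a reduction with four-variable monomials and unbounded treewidth. We show that the problem stays hard when the Hessian is tridiagonal.

## 2 Convex Energies of Graphical Models with Polynomial Potentials

We begin with notation and two general lemmas. We then build counterexamples on chains and cycles, and derive the two classifications from them.

### 2.1 Energies and Their Hessians

Let $\mathcal R$ be a family of regions covering $\{1,\dots,n\}$. Indices $i,j$, possibly equal, are *linked* if they lie in a common region. The graph $G$ joins distinct linked indices. Its *blocks* are its maximal 2-connected subgraphs, its bridges and its isolated vertices.

Throughout, $d\ge4$ is even and $N=d-2$. We write $\mathcal P_d(\mathcal R)$ for the energies $f=\sum_{R\in\mathcal R}f_R(x_R)$ whose potentials are polynomials of degree at most $d$. We write $\mathcal F_d(\mathcal R)$ for those whose potentials are forms (homogeneous polynomials) of degree $d$.

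**Definition 1.** *The Hessian form of $f$ is $H_f(x,y)=y^T\nabla^2f(x)\,y$. The polynomial $f$ is SOS-convex if $H_f$ is a sum of squares of polynomials.*

Convexity of $f$ means $H_f\ge0$. For an affine function $\ell$ with linear part $\ell'$,

$$H_{\ell^d}(x,y)=d(d-1)\,\ell(x)^N\ell'(y)^2.\tag{1}$$

We use the following known results.

- **(A)** Convex univariate polynomials and convex bivariate polynomials of degree at most four are SOS-convex [6].
- **(B)** Convex binary forms [6] and convex ternary quartic forms [2] are SOS-convex.
- **(C)** Some convex bivariate polynomial of degree six is not SOS-convex [6].

### 2.2 Splitting and Constructing Convex Energies

Homogeneity allows us to split a convex energy at a cut vertex.

**Lemma 1.** *A convex $f\in\mathcal P_d(\mathcal R)$ is a sum of convex polynomials of degree at most $d$, one for each component of $G$. A convex $f\in\mathcal F_d(\mathcal R)$ is a sum of convex forms of degree $d$, one for each block.*

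*Proof.* Every monomial of $f$ is supported on a clique, so $f$ is a sum over components. Fixing the other variables shows that each summand is convex.

Now let $f$ be a form and $v$ a cut vertex. Write $f=f_1+f_2$ according to the two sides of the cut, so that the summands share only $x_v$. Put
$$m_k=\inf\{H_{f_k}(x,y):x_v=y_v=1\}.$$
The other variables of $f_1$ and $f_2$ vary independently. Hence both infima are finite and $m_1+m_2\ge0$. By homogeneity and continuity, $H_{f_k}\ge m_kx_v^Ny_v^2$ everywhere. Moving $m_1x_v^d/(d(d-1))$ from $f_1$ to $f_2$ therefore makes both convex. The claim follows by induction. $\square$

The next lemma is a sparse analogue of Finsler's lemma. The usual compactness proof does not apply directly, because on an incomplete graph no form has a positive definite Hessian on the whole sphere. Let $f_0=\sum_R\|x_R\|^d$.

**Lemma 2.** *Let $p,g\in\mathcal F_d(\mathcal R)$ with $g$ convex. Suppose $H_p\ge0$ on $Z=\{(x,y):H_g(x,y)=0\}$. Then for every $\epsilon>0$ there is $M>0$ such that $p+\epsilon f_0+Mg$ is convex.*

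*Proof.* For linked $j,i$ put $w_{ji}=|x_j|^{N/2}|y_i|$. We have
$$H_{f_0}\ge d\sum_R\|x_R\|^N\|y_R\|^2\ge w_{ji}^2.$$
Any monomial $\mu=x_{j_1}\cdots x_{j_N}y_{i_1}y_{i_2}$ in one of our Hessian forms has all its indices in one region, and

$$|\mu|=\prod_{a=1}^N\prod_{b=1}^2w_{j_ai_b}^{1/N}.\tag{2}$$

Suppose that for each $M=1,2,\dots$ there is a point with $H_p+\epsilon H_{f_0}+MH_g<0$. By (2), $H_{f_0}\ne0$ there, so we may scale to $H_{f_0}=1$. All monomials are then bounded. Thus $H_g\to0$ and $H_p<-\epsilon$ along the sequence.

Pass to a subsequence on which every coordinate has constant sign and every $w_{ji}$ converges. Form a bipartite graph by joining $x_j$ to $y_i$ when $j,i$ are linked and $\lim w_{ji}>0$.

Let $K$ be a component of this graph with at least one edge. The scaling $(x,y)\mapsto(\theta x,\theta^{-N/2}y)$, $\theta>0$, preserves every $\mu$ and every $w_{ji}$. Use it to give one $x$-coordinate in $K$ absolute value one. By connectivity, all coordinates in $K$ then converge. Let $(x^K,y^K)$ consist of these limits, with zeros outside $K$.

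A monomial whose variables all lie in one $K$ converges to its value at $(x^K,y^K)$. Any other monomial tends to zero by (2), and vanishes at every $(x^K,y^K)$. Therefore
$$\lim H_g=\sum_KH_g(x^K,y^K),\qquad \lim H_p=\sum_KH_p(x^K,y^K).$$
The first identity puts every $(x^K,y^K)$ in $Z$. The second then gives $\lim H_p\ge0$, a contradiction. $\square$

### 2.3 Quartic Energies on Chains and Cycles

We rule out SOS-convexity with a separating functional, after discarding absent monomials as Choi does in [8]. Put $x_0=1$, and call $x_ay_i$ *admissible* if $a=0$ or $a,i$ are linked.

**Lemma 3.** *Assign a Euclidean vector $v_{ai}$ to each admissible $x_ay_i$, so that*

$$\langle v_{ai},v_{bj}\rangle=\langle v_{bi},v_{aj}\rangle\tag{3}$$

*whenever all four vectors are defined. Then $L(x_ay_i\cdot x_by_j)=\langle v_{ai},v_{bj}\rangle$ defines a linear functional, and $L(H_f)\ge0$ for every SOS-convex $f\in\mathcal P_4(\mathcal R)$.*

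*Proof.* By (3), $L$ is well defined on the span of products of two admissible monomials. This span contains $H_f$.

If $H_f=\sum q_k^2$, comparing degrees shows that each $q_k$ is a linear combination of monomials $x_ay_i$. For an inadmissible monomial, the squares of its coefficients sum to the coefficient of $x_a^2y_i^2$ in $H_f$, which is zero. So only admissible monomials occur. Finally, $L(q_k^2)$ is the squared norm of the vector obtained by substituting $v_{ai}$ for $x_ay_i$ in $q_k$. $\square$

Condition (3) is automatic when $a=b$ or $i=j$. Our first example is explicit.

**Proposition 1.** *Let $g_a(r,s)=r^4+(r+s-a)^4+(r-s-a)^4$. The chain energy*
$$f=100\,g_1(x_1,x_2)+100\,g_2(x_3,x_2)-x_2^4$$
*is convex and not SOS-convex.*

*Proof.* By (1), $H_{g_a}=12(q_0^2+q_+^2+q_-^2)$, where

$$q_0=ry_r,\qquad q_\pm=ry_r+(sy_s-ay_r)\pm(ry_s+sy_r-ay_s).\tag{4}$$

Suppose $H_f<0$ at some point. Then $s=x_2\ne0$, and we may scale to $y_2=1$. All six quantities $q$ have absolute value less than $|s|/10$. Fix $a\in\{1,2\}$. Adding and subtracting in (4) gives
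$$|s-ay_r|<|s|/5,\qquad |r+sy_r-a|<|s|/10.$$
Hence $y_r=\theta s/a$ with $4/5<\theta<6/5$, and $|r|=|q_0/y_r|<a/8$. With $w=|s|/a$ we obtain
$$|\theta w^2-1|<w/10+1/8.$$
This forces $3/4<w<3/2$. So $a=1$ gives $|s|<3/2$, while $a=2$ gives $|s|>3/2$. The contradiction proves convexity.

Now take orthonormal vectors $e_0,e_1,e_2$ and assign $v_{ai}$ as follows.

| | $1$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| $y_1$ | $e_0$ | $0$ | $e_1$ | |
| $y_2$ | $e_1$ | $0$ | $e_0$ | $(3e_1-\sqrt3e_2)/2$ |
| $y_3$ | $e_0/2$ | | $(e_1+\sqrt3e_2)/2$ | $0$ |

There are seven nontrivial instances of (3), one for each fully specified $2\times2$ subtable. For columns $1,x_2$, both sides equal $1$ in rows $y_1,y_2$ and $1/2$ in rows $y_2,y_3$. In the other five instances both sides vanish.

Substituting these vectors in (4) gives zero in all six cases. Thus $L(H_f)=-12\|v_{22}\|^2=-12$, and Lemma 3 applies. $\square$

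On a cycle, we let the zeros of the Hessian prescribe ratios $x_{i+1}/x_i$ that cannot multiply to one.

**Proposition 2.** *On every cycle of length $n\ge4$ there is a convex pairwise quartic form that is not SOS-convex.*

*Proof.* Take vertex indices modulo $n$. Let $(\alpha_i,\beta_i)$ equal $(1,-1)$ for $i=1,2$, equal $(2,\frac12)$ for $i=3$, and equal $(3,\frac13)$ for $4\le i\le n$. Put
$$g=\sum_{i=1}^n\big[(x_{i+1}-\alpha_ix_i)^4+(x_{i+1}-\beta_ix_i)^4\big],\qquad p=-x_1^4.$$

At a zero of $H_g$ with $x_iy_i\ne0$, Eq. (1) gives $\{x_{i+1}/x_i,\,y_{i+1}/y_i\}=\{\alpha_i,\beta_i\}$. If $x_1y_1\neq0$, going around the cycle yields $1=\pm2^{\pm1}3^k$ for an integer $k$, which is impossible. So $H_p$ vanishes on the zeros of $H_g$. By Lemma 2, for each $\epsilon>0$ some $f=p+\epsilon f_0+Mg$ is convex.

Let $u_2=-1$ and $u_i=1$ otherwise, so that $u_{i+1}=\alpha_i\beta_iu_i$. With orthonormal $e_0,e_1,\dots,e_n$, assign the zero vector to each monomial $y_i$, and for $1\le i\le n$ set
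$$v_{ii}=u_ie_0,\qquad v_{i+1,i},\ v_{i,i+1}=u_i\Big(\frac{\alpha_i+\beta_i}2e_0\pm\frac{\alpha_i-\beta_i}2e_i\Big).$$

Instances of (3) involving the constant $x_0$ are trivial. Each edge gives one instance, which holds because $\langle v_{i+1,i},v_{i,i+1}\rangle=\alpha_i\beta_i=u_iu_{i+1}$. The only others occur for $n=4$, where each side of (3) pairs two opposite edges. One of these is edge $1$ or edge $2$, whose vectors have no $e_0$ component. So both sides vanish.

For $\gamma\in\{\alpha_i,\beta_i\}$, substitution turns $(x_{i+1}-\gamma x_i)(y_{i+1}-\gamma y_i)$ into $u_i(\gamma-\alpha_i)(\gamma-\beta_i)e_0=0$. Hence $L(H_f)=-12+\epsilon L(H_{f_0})$, which is negative for small $\epsilon$. $\square$

### 2.4 Exactness of the Sum-of-Squares Constraint

In higher degree we restrict the Hessian form to a closed cycle of six lines. The underlying obstruction is the one for positive semidefinite completion on a chordless cycle [11, 7]. Our task is to realize it with the Hessian of a pairwise form.

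**Proposition 3.** *For every even $d\ge6$ and every cycle of length $n\ge3$, there is a convex pairwise form of degree $d$ on the cycle that is not SOS-convex.*

*Proof.* **Construction.** Let $x_{n+1}=x_1$ and
$$g=(x_2-x_3)^d+\sum_{i=3}^n\big[(x_i-x_{i+1})^d+(x_i+x_{i+1})^d\big].$$
Let $Z$ be the zero set of $H_g$. For a large $c>0$ put
$$\sigma=(-1)^n,\qquad h=(1-\sigma)(N-2),\qquad\lambda=1-h/c,\qquad\rho=1+h/c,$$
$$Q(z)=2(1+z)^N+4\sigma N(1+z)^{N-1}+N(N-1)(1+z)^{N-2}.$$
There is a unique form $B(z,t)=\sum_{j=0}^N\beta_jz^jt^{d-j}$ whose second derivative in $t$ satisfies
$$B_{tt}(z,1)=b(z):=c(1+\lambda z)^N-Q(z).$$
As $c\to\infty$ we have $\lambda,\rho\to1$. Since $N\ge4$, we can fix $c$ so that

$$\beta_2\ge0,\qquad\beta_N\ge0,\qquad N(N-1)\lambda^N>2\rho^2.\tag{5}$$

Set $p=A+B(x_2-x_3,x_3)$, where $A=x_1^2x_2^N$. Then

$$H_A=2x_2^Ny_1^2+4Nx_1y_1x_2^{N-1}y_2+N(N-1)x_1^2x_2^{N-2}y_2^2.\tag{6}$$

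We abbreviate $z=x_2-x_3$, $t=x_3$, $\zeta=y_2-y_3$ and $\tau=y_3$.

**Six lines.** Let $e$ be the second coordinate vector. Put
$$\xi^s=(s,1,\dots,1),\qquad\eta^s=(\sigma s,\,1,\,1,\,-1,\,\dots,\,(-1)^{n-3}),$$
where the $i$-th entry of $\eta^s$ is $(-1)^{i-3}$ for $i\ge3$. By (1), all the points below lie in $Z$. We claim that

$$H_p(t\xi^s+ze,\ \eta^s)=c(t+\lambda z)^N\qquad(s=\pm1),\tag{7}$$
$$H_p(\xi^s,\ \tau\eta^s+\zeta e)=c(\tau+\rho\zeta)^2\qquad(s=\pm1),\tag{8}$$
$$H_p(\xi^s,e)=N(N-1)s^2+2\beta_2,\qquad H_p(e,\eta^s)=2s^2+2\beta_N\qquad(s\in\mathbb R).\tag{9}$$

Eq. (9) is immediate from (6). For (7) it suffices to take $t=1$, where $A$ contributes $Q(z)$ and $B$ contributes $b(z)$. In (8), the contribution of $A$ is
$$Q(0)\tau^2+2\big(2\sigma N+N(N-1)\big)\tau\zeta+N(N-1)\zeta^2,$$
and that of $B$ is
$$b(0)\tau^2+\frac{2b'(0)}N\tau\zeta+\frac{b''(0)}{N(N-1)}\zeta^2.$$
We have
$$\frac{Q'(0)}N=2+4\sigma(N-1)+(N-1)(N-2),\qquad\frac{Q''(0)}{N(N-1)}=2+4\sigma(N-2)+(N-2)(N-3).$$
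The two contributions therefore sum to $c\tau^2+2(c\lambda+2h)\tau\zeta+(c\lambda^2+4h)\zeta^2=c(\tau+\rho\zeta)^2$.

**Nonnegativity on $Z$.** A point of $Z$ satisfies $z\zeta=0$. For $3\le i\le n$ it also satisfies
$$x_{i+1}y_{i+1}=-x_iy_i,\qquad x_iy_{i+1}=-x_{i+1}y_i.$$

If $t\tau\ne0$, then $(x_{i+1},y_{i+1})=\pm(x_i,-y_i)$ at each step. Hence $(x_1,y_1)=s(t,\sigma\tau)$ with $s=\pm1$. Since $p$ involves only the first three variables, (7), (8) and homogeneity give $H_p\ge0$.

If $t\tau=0$, then $x_1y_1=0$, so $H_A\ge0$ by (6). As $z\zeta=t\tau=0$, the contribution of $B$ is one of $0$, $2\beta_2t^N\zeta^2$ and $2\beta_Nz^N\tau^2$. By (5), again $H_p\ge0$.

Lemma 2 now gives a convex pairwise form $p+\epsilon f_0+Mg$ for every $\epsilon>0$.

**No sum of squares.** Suppose all these forms are SOS-convex. Then on $Z$, each $H_p+\epsilon H_{f_0}$ is a sum of squares of forms of bidegree $(N/2,1)$. Choose a basis for the restrictions of such forms to $Z$. It is linearly independent on a finite subset of $Z$, so the Gram matrices stay bounded as $\epsilon\to0$. Taking a limit gives $H_p=\|F\|^2$ on $Z$, for a vector $F$ of forms of bidegree $(N/2,1)$.

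For $s=\pm1$ let $v_s=F(\xi^s,\eta^s)$. If squares of forms sum to a power of a linear form, then each of the forms is a multiple of a power of it. So (7) and (8) give
$$F(t\xi^s+ze,\eta^s)=(t+\lambda z)^{N/2}v_s,\qquad F(\xi^s,\tau\eta^s+\zeta e)=(\tau+\rho\zeta)v_s.$$
In particular, $F(e,\eta^s)=\lambda^{N/2}v_s$ and $F(\xi^s,e)=\rho v_s$.

By (9), the maps $s\mapsto F(\xi^s,e)$ and $s\mapsto F(e,\eta^s)$ are affine. Their slopes have squared norms $N(N-1)$ and $2$. Comparing $s=1$ with $s=-1$ gives
$$\rho^2\|v_1-v_{-1}\|^2=4N(N-1),\qquad\lambda^N\|v_1-v_{-1}\|^2=8.$$
Thus $N(N-1)\lambda^N=2\rho^2$, contradicting (5). $\square$

We can now prove the first classification.

**Theorem 1.** *Let $d\ge4$ be even.*

1. *Every convex $f\in\mathcal F_d(\mathcal R)$ is SOS-convex if and only if $G$ is a forest, or $d=4$ and every block has at most three vertices.*
2. *Every convex $f\in\mathcal P_d(\mathcal R)$ is SOS-convex if and only if $G$ has no edges, or $d=4$ and every component has at most two vertices.*

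*In every other case there is a counterexample with pairwise potentials.*

*Proof.* Sufficiency follows from Lemma 1 with (A) and (B).

For necessity, a pairwise energy on any subgraph of $G$ is an energy for $\mathcal R$, and unused variables affect neither notion of convexity. A block with at least four vertices contains a cycle of length at least four: either it is complete, or two nonadjacent vertices lie on a common cycle. Part 1 thus follows from Propositions 2 and 3. A component with at least three vertices contains a three-vertex path. Part 2 thus follows from Proposition 1 and (C). $\square$

### 2.5 Existence of a Decomposition into Convex Potentials

We say that an energy *splits* if its potentials can all be chosen convex, within the same class of polynomials or forms. We first treat the minimal obstructions.

**Proposition 4.** *For $\mathcal R=\{\{1,2\},\{2,3\}\}$, some convex $f\in\mathcal P_d(\mathcal R)$ does not split.*

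*Proof.* Let $m=d/2$. Choose $\psi$ with $\psi''(u)=\prod_{j=1}^{m-1}(u-j)^2$, and put
$$k(r,s)=\psi(r)+\psi(r+s)+\psi(r-s-m).$$
In direction $(t,1)$, its Hessian form is
$$\psi''(r)\,t^2+\psi''(r+s)(t+1)^2+\psi''(r-s-m)(t-1)^2.$$
Let $S$ be the set of $s$ for which two of the three coefficients vanish at some $r$. It is finite and contains the $m$ points $-m,0,1,\dots,m-2$. For each $s\in S$, the displayed expression vanishes at some $r,t$.

At least two of $|t|,|t+1|,|t-1|$ are at least $1/2$. So the expression is at least $\omega(r,s)$, defined as one quarter of the smallest sum of two coefficients. The function $\omega$ is continuous and coercive, and it is positive when $s\notin S$.

Choose $\delta>0$ smaller than all gaps in $S$. Then $\omega(x_1,x_2)+\omega(x_3,x_2-\delta)\ge2\epsilon$ for some $\epsilon>0$. Hence
$$f=k(x_1,x_2)+k(x_3,x_2-\delta)-\epsilon x_2^2$$
is convex.

In a splitting, the first potential is $k(x_1,x_2)+\phi(x_2)$ with $\deg\phi\le d$. Convexity of the two potentials forces $\phi''\ge0$ on $S$ and $\phi''\le-2\epsilon$ on $S+\delta$. So $\phi''+\epsilon$ changes sign at least $d-1$ times, although its degree is at most $d-2$. $\square$

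**Proposition 5.** *Some convex $f\in\mathcal F_d(\mathcal R)$ does not split when $\mathcal R$ consists of (a) the edges of a cycle, (b) all $(k-1)$-subsets of a $k$-set with $k\ge4$, or (c) two triples sharing two indices.*

*Proof.* (a) By (B), a form that splits over edges is SOS-convex. Propositions 2 and 3 therefore leave only the quartic triangle. There, take
$$f=\sum_{i<j}\big[(x_i+x_j)^4+(x_i-x_j)^4\big]-\sum_ix_i^4.$$
With $u_i=x_iy_i$ we have $H_f/12\ge2\sum_{i<j}(u_i+u_j)^2-\sum_iu_i^2\ge0$.

Evaluate the Hessian form of each edge potential at $((1,1),(1,-1))$ and add the results. The sum depends only on $f$, since $x_i^4$ contributes $12$ on either of its edges. It equals $-36$, so $f$ does not split.

(b) Put $u=\sum_i\min(i,4)x_i$, $w=\sum_ix_i$ and $\ell_j=u-jw$ for $1\le j\le4$. Then $\ell_j$ omits $x_j$. As a binary form in $u,w$, the sum $\ell_1^d+\ell_2^d+\ell_3^d$ has positive definite Hessian away from the origin. So $f=\ell_1^d+\ell_2^d+\ell_3^d-\epsilon\ell_4^d$ is convex for small $\epsilon>0$.

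Convex forms are nonnegative, so each potential in a splitting vanishes on $\{u=w=0\}$. By convexity it is invariant along this subspace, and hence is a form in $u,w$. Since it omits a variable, it is a nonnegative multiple of some $\ell_j^d$. This contradicts the linear independence of $\ell_1^d,\dots,\ell_4^d$.

(c) Name the triples $(r_1,s,t)$ and $(r_2,s,t)$. Put $p=-s^d$ and
$$g=t^d+\sum_{a=1}^2\big[r_a^d+(r_a+s-at)^d+(r_a-s-at)^d\big].$$
We claim that $x_sy_s=0$ at every zero of $H_g$. The zero set is symmetric in $x,y$, so assume $y_t=0$. If $x_t\ne0$, scale to $x_t=1$, and the claim follows from the convexity in Proposition 1. If $x_t=0$, then two of $r_1,\,r_1+s,\,r_1-s$ vanish at the same one of $x,y$, and the claim follows again. Lemma 2 thus gives convex forms $f=p+\epsilon f_0+Mg$.

In the coordinates $(r_a,s,t)$, consider the pairs
$$\big((1,1,0),(0,a,1)\big),\quad\big((-1,1,0),(0,-a,1)\big),\quad\big((0,1,0),(a,0,1)\big).$$
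Let $\mu_1$ give them masses $\frac12,\frac12,0$, and let $\mu_2$ give them masses $\frac18,\frac18,\frac34$. Under both measures, $(x_s,x_t)=(1,0)$, $y_t=1$, and $y_s$ has mean zero and variance one. So the two integrals agree on Hessian forms of forms in $s,t$. It follows that
$$\Lambda(f_1+f_2)=\int H_{f_1}\,d\mu_1+\int H_{f_2}\,d\mu_2$$
does not depend on the choice of potentials $f_1,f_2$. It is nonnegative on forms that split. But $\Lambda(g)=0$ and $\Lambda(p)=-d(d-1)$, so $\Lambda(f)<0$ for small $\epsilon$. $\square$

**Theorem 2.** *Let $d\ge4$ be even. Every convex $f\in\mathcal F_d(\mathcal R)$ splits if and only if every block of $G$ lies in a region. Every convex $f\in\mathcal P_d(\mathcal R)$ splits if and only if every component of $G$ lies in a region.*

*Proof.* Sufficiency is Lemma 1. For necessity, setting variables to zero preserves a splitting. It is therefore enough to find an obstruction on a subset of the vertices.

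Suppose some block lies in no region. If some clique lies in no region, a minimal such clique gives the triangle in case (a) of Proposition 5, or case (b).

Otherwise the block is not a clique. Take a shortest cycle whose vertices do not form a clique. If it has no chord, we are in case (a). If it has a chord, the two shorter cycles are cliques. Two nonadjacent vertices then lie on opposite sides of the chord, and with its endpoints they give case (c). This settles forms.

Now suppose some component lies in no region. If it is not a clique, it contains an induced three-vertex path, and Proposition 4 applies. If it is a clique, it is a block, and we use the form just obtained. A polynomial splitting of that form would give a homogeneous one, because the degree-$d$ part $\lim_{\theta\to\infty}\theta^{-d}f_R(\theta x)$ of a convex potential is convex. $\square$

## 3 Complexity of Convexification on a Chain

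Since both certificates fail on chains, one might look for a different efficient test. We rule this out, unless P = NP, by a reduction from Product Partition. This problem asks whether given integers $a_1,\dots,a_m\ge2$ can be divided into two sets with equal products. It is strongly NP-complete [14], and we may assume $m\ge3$. Del Pia and Khajavirad [9] use it to show that *minimizing* a quartic chain energy over a box is hard.

Consider

$$\sum_{i=1}^m\big[(x_i-a_ix_{i-1})^4+(x_{i-1}-a_ix_i)^4\big],\tag{10}$$

where $x_0$ is now a variable. We obtain an energy $g$ from (10) in one of two ways. In the *chain version* we add $(x_0-1)^4+(x_m-1)^4$. In the *cycle version* we identify $x_m$ with $x_0$. Put
$$P=\prod_ia_i,\qquad\delta=\frac1{5(m+1)P},\qquad\eta=\delta^2/2,\qquad u_i=x_iy_i.$$

**Lemma 4.** *In both versions, if a partition exists, then $H_g$ has a zero with $x_0=y_0=1$. If none exists, then $H_g\ge12\eta^2u_0^2$ everywhere.*

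*Proof.* Given a partition, start from $x_0=1$. Let $x_i/x_{i-1}$ be $a_i$ on one side of the partition and $1/a_i$ on the other, and put $y_i=1/x_i$. Then $x_m=y_m=1$, and $H_g=0$ by (1).

Conversely, suppose $H_g<12\eta^2u_0^2$ at some point, and scale $y$ so that $u_0=1$. Then $|\ell(x)\ell'(y)|<\eta$ for every term $\ell^4$ of $g$. The two products on edge $i$ differ by $(a_i^2-1)(u_{i-1}-u_i)$. So $|u_i-u_{i-1}|<\eta$, and every $u_i\ge1/2$.

The ratios $r_i=x_i/x_{i-1}$ and $s_i=y_i/y_{i-1}$ therefore satisfy
$$|r_is_i-1|\le\delta^2,\qquad|r_i-a_i|\,|s_i-a_i|\le\delta^2.$$
One of $r_i,s_i$ is within $\delta$ of $a_i$. Since $|\log(1+v)|\le2|v|$ for $|v|\le1/2$, we get $r_i>0$ and $|\log r_i-\kappa_i\log a_i|\le4\delta$ for some sign $\kappa_i$.

In the cycle version, $\sum_i\log r_i=0$. In the chain version, $|1-1/x_j|=|(x_j-1)y_j|/u_j\le\delta$ for $j=0,m$, so $|\sum_i\log r_i|\le4\delta$. In both cases
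$$\Big|\sum_i\kappa_i\log a_i\Big|\le4(m+1)\delta<1/P.$$
Logarithms of distinct positive integers at most $P$ differ by at least $1/P$. Hence the signs $\kappa_i$ define a partition. $\square$

Subtracting $\eta^2x_0^4$ would give hardness with an exponentially small coefficient. An additional path of variables avoids this.

**Theorem 3.** *Deciding convexity is strongly coNP-hard for quartic polynomials on a path, and for pairwise quartic forms on a cycle with one pendant path. This holds even for sums of fourth powers of affine functions minus the fourth power of one variable.*

*Proof.* Choose $J=O(\log(mP))$ with $2\cdot16^{-J}\le\eta^2$. Let $t_0=x_0$, introduce variables $t_1,\dots,t_J$, and put $f=g+T$ with
$$T=\sum_{j=1}^J\big[(t_{j-1}+2t_j)^4+(t_{j-1}-2t_j)^4\big]-t_J^4.$$
The two versions have the required graphs and polynomial size. Their coefficients are integers of magnitude $O(\max_ia_i^4)$.

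Let $\tau_j$ be the direction coordinate of $t_j$. If a partition exists, extend the zero in Lemma 4 by $t_j=2^{-j}$ and $\tau_j=(-2)^{-j}$. Then $H_f=-12\cdot16^{-J}<0$.

Otherwise put $v_j=t_j\tau_j$ and $w_j=v_{j-1}+4v_j$. By (1), $H_T/12\ge2\sum_jw_j^2-v_J^2$. Solving the recursion for $v_J$ and applying Cauchy–Schwarz gives
$$v_J^2\le\Big(4^{-J}|v_0|+\sum_j4^{-(J-j+1)}|w_j|\Big)^2\le2\cdot16^{-J}v_0^2+\frac2{15}\sum_jw_j^2.$$
Thus $H_T\ge-12\eta^2u_0^2$, and $f$ is convex by Lemma 4. $\square$

The convexification program of [15, Eq. (3)] seeks the cheapest combination of convex monomials whose addition makes $f$ convex. Take it with nonnegative coefficients, positive weights and a non-strict Hessian inequality. Our instances are feasible, since adding $t_J^4$ suffices, and their optimum is zero exactly when $f$ is convex. Unless P = NP, this optimum has no polynomial-time multiplicative approximation, even on chains.

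## 4 Conclusions

We determined all region structures on which SOS Hessians, or convex local potentials, certify every convex polynomial energy. The answer depends on the blocks of the graph for forms, and on its components for general polynomials. For homogeneous energies on a forest both certificates are exact, so in fixed degree convexity is described by one semidefinite constraint of constant size per edge. Allowing one cycle, or allowing lower-order terms on a chain, makes recognition strongly coNP-hard. How much these gaps slow down concave-convex inference remains open.
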